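# A provably convergent limited memory MM-GKS method with a dynamically chosen regularization parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The majorization-minimization generalized Krylov subspace method (MM-GKS) computes edge-preserving reconstructions from small projected problems, on which the regularization parameter can be reselected cheaply at every step. Pasha, de Sturler, and Kilmer recently proved that the gradients tend to zero for a limited memory variant, provided that the parameter is known and held fixed. They left the dynamic case open.

We settle this case for the discrepancy principle and for a family of other rules that includes a fixed parameter. For the smoothed $\ell_q$ penalty, the iterates and the parameters both converge, and the limit satisfies the rule for the full problem. Convergence is global and linear for $1\le q\le2$, and the limit is a stationary point for $0<q<1$. Two basis vectors suffice, and restarted MM-GKS is covered without modification. For $q=1$ the smoothing can be removed during the same iteration. We also show that the method can fail to converge with generalized cross-validation, and that damping the parameter updates makes the gradients tend to zero again.

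**Key words.** majorization-minimization, generalized Krylov subspace, discrepancy principle, limited memory, inverse problems

## 1. Introduction

In this paper, we analyze limited memory methods that compute an edge-preserving reconstruction and its regularization parameter in a single iteration. The data follow the linear model $d=Ax_{\rm true}+e$, with $A\in\mathbb R^{m\times n}$ and noise $e$. Given a regularization matrix $\Psi\in\mathbb R^{N\times n}$, typically a discrete gradient, and $0<q\le2$, one minimizes

$$
\mathcal J_{\epsilon,\lambda}(x)=\tfrac12\|Ax-d\|^2+\lambda\mathcal R_\epsilon(x),\qquad
\mathcal R_\epsilon(x)=\sum_{j=1}^N\phi_\epsilon((\Psi x)_j),\qquad
\phi_\epsilon(t)=\tfrac1q(t^2+\epsilon^2)^{q/2}.
\tag{1.1}
$$

Here $\|\cdot\|$ is the Euclidean norm, $\epsilon$ smooths the penalty, and a suitable $\lambda>0$ is rarely known in advance.

MM-GKS [13, 15] minimizes quadratic majorants of (1.1) over a growing search space. Its storage can be bounded by restarting [6] or by periodic compression, as in the LM-MM-GKS method of Pasha, de Sturler, and Kilmer [17]. The main theorem of [17] states that $\nabla\mathcal J_{\epsilon,\lambda}(x_k)\to0$ when $\epsilon$ and $\lambda$ are fixed. Their algorithm, however, reselects $\lambda$ at every step, and they pose convergence in that setting as future work. The difficulty is that each step then decreases a different functional, using a search direction computed for the previous one.

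For fixed $\lambda$, more is known from the theory of majorize-minimize subspace methods. If every search space contains the current gradient, the iterates converge under the Kurdyka–Łojasiewicz (KL) property [7], and they do so linearly under strong convexity [8]. The stationarity result for uncertain forward operators in [16] also concerns a functional with a given $\lambda$.

The discrepancy principle was combined with generalized Krylov spaces in [14] for $q=2$, and with MM-GKS by Buccini and Reichel [5]. To our knowledge, the guarantees for the latter iteration concern only subsequences. Cornelis and Vanroose [9] treat the convex noise-constrained problem by a Newton method with a line search on a growing space. Convergent parameter updates are also known for full-space splitting methods [18, 20]. We know of no proof that a limited memory MM-GKS method finds both the solution and the parameter.

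The main contributions are the following.

1. For the discrepancy principle and a family of feedback rules, we prove that $(x_k,\lambda_k)$ converges, at a linear rate if $q\ge1$ (Theorem 4.6). Boundedness and stabilization of the parameters are proved rather than assumed. A constant rule recovers the theorem of [17].
2. The proof needs a residual in the search space only once every $T$ steps, and that residual may use the old weights. Hence restarted MM-GKS converges to the minimizer for $q\ge1$, without the change of search direction introduced in [17].
3. For $q=1$ and $\epsilon_k\downarrow0$ with $\sum\epsilon_k=\infty$, the method solves the nonsmooth problem and finds its parameter (Theorem 4.7). Every summable schedule fails on some problem (Section 5.2).
4. With generalized cross-validation (GCV), the rule used in the experiments of [17], the gradients need not tend to zero (Section 5.1). For $q\ge1$, damping restores this property for any selection method with values in a compact subset of $(0,\infty)$ (Theorem 4.8).

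Section 2 reviews MM-GKS and defines the parameter rules. Section 3 states the algorithm, and Section 4 proves its convergence. Section 5 gives the two counterexamples, and Section 6 concludes.

## 2. Background

As in [17], we assume throughout that

$$
\mathcal N(A)\cap\mathcal N(\Psi)=\{0\}. \tag{2.1}
$$

### 2.1. The quadratic majorant

Step $k$ uses a smoothing parameter $\epsilon_k$. We consider two settings:

- **(E1)** $0<q\le2$ and $\epsilon_k\equiv\epsilon>0$;
- **(E2)** $q=1$ and $\bar\epsilon\ge\epsilon_0\ge\epsilon_1\ge\dots>0$.

Given the iterate $x_k$, define

$$
B_k=\Psi^T\operatorname{diag}(w^{(k)})\Psi,\qquad w_j^{(k)}=\big((\Psi x_k)_j^2+\epsilon_k^2\big)^{q/2-1}.
$$

Then $\nabla\mathcal R_{\epsilon_k}(x_k)=B_kx_k$. Since $\phi_\epsilon$ is a concave function of $t^2$,

$$
\mathcal R_{\epsilon_k}(x)\le\mathcal R_{\epsilon_k}(x_k)+\tfrac12\big(x^TB_kx-x_k^TB_kx_k\big)\quad\text{for all }x. \tag{2.2}
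$$

### 2.2. The projected problem

For a subspace $\mathcal S_k\subseteq\mathbb R^n$ and $\lambda>0$, let

$$
y_k(\lambda)=\arg\min_{x\in\mathcal S_k}\ \tfrac12\|Ax-d\|^2+\tfrac\lambda2x^TB_kx. \tag{2.3}
$$

The minimizer is unique by (2.1), and comparison with $x=0$ gives $\|Ay_k(\lambda)-d\|\le\|d\|$. The method selects $\lambda_k$ and sets $x_{k+1}=y_k(\lambda_k)$. We write $s_k=Ax_k-d$ and $\Delta_k=x_{k+1}-x_k$.

Two residuals can be used to enlarge the space:

$$
\tilde r_{k+1}=A^Ts_{k+1}+\lambda_kB_kx_{k+1},\qquad
r_{k+1}=A^Ts_{k+1}+\lambda_kB_{k+1}x_{k+1}=\nabla\mathcal J_{\epsilon_{k+1},\lambda_k}(x_{k+1}).
$$

MM-GKS and its restarted version use the first, and LM-MM-GKS uses the second. The optimality condition for (2.3) is

$$
\tilde r_{k+1}\perp\mathcal S_k. \tag{2.4}
$$

Testing (2.4) with $x_{k+1}$ gives the identity through which we control the parameter:

$$
\lambda_k\beta_k=\pi(x_{k+1}),\qquad \beta_k:=x_{k+1}^TB_kx_{k+1},\qquad \pi(x):=(d-Ax)^TAx\le\tfrac14\|d\|^2. \tag{2.5}
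$$

### 2.3. Rules for the regularization parameter

Let $\rho_{\min}=\min_x\|Ax-d\|$ and $\rho_{\max}=\min_{x\in\mathcal N(\Psi)}\|Ax-d\|$. Fix one of the following rules. A pair $(x,\lambda)$ with $\lambda>0$ *obeys the rule* if the corresponding condition holds.

- **(R1) Discrepancy principle.** $\|Ax-d\|=\delta$, where $\rho_{\min}<\delta<\rho_{\max}$.
- **(R2) Feedback rule.** $\|Ax-d\|\le\|d\|$ and $\lambda=\Lambda(\|Ax-d\|)$. Here $\Lambda:[0,\|d\|]\to(0,\infty)$ is Lipschitz, and $\rho/\Lambda(\rho)-\gamma\rho$ is nondecreasing for some $\gamma>0$.

The inequalities in (R1) are the usual solvability condition. Rule (R2) admits every positive nonincreasing Lipschitz $\Lambda$, with $\gamma=1/\Lambda(0)$. This includes constants and capped generalized discrepancy principles $\Lambda(\rho)=\min\{\bar\lambda,\alpha\rho^{-\mu}\}$; see [10] for background. It also admits $\Lambda(\rho)=\alpha(\rho^2+\rho_0^2)^{1/2}$ with $\rho_0>0$. This is a smoothed form of the square-root lasso rule [2], which needs no noise estimate.

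Under (R1), let $\sigma$ be the smallest positive singular value of $A$. Splitting $s=Ax-d$ along $\operatorname{range}(A)$ and its orthogonal complement gives

$$
\|A^Ts\|^2\ge\sigma^2(\delta^2-\rho_{\min}^2)>0\qquad\text{whenever }\|s\|\ge\delta. \tag{2.6}
$$

## 3. Limited memory MM-GKS with a dynamic parameter

### 3.1. Search spaces

We use only two properties of expansion and compression.

- **(S1)** $x_k\in\mathcal S_k$ for all $k$.
- **(S2)** There is a $T\ge1$ such that, for every $k\ge1$, some $j\in\{k,\dots,k+T-1\}$ satisfies $r_j\in\mathcal S_j$ or $\tilde r_j\in\mathcal S_j$.

After initialization, MM-GKS has these properties with $T=1$. So does LM-MM-GKS with any of the compression routines of [17], down to $\mathcal S_k=\operatorname{span}\{x_k,r_k\}$. Restarted MM-GKS, which periodically resets the space to $\operatorname{span}\{x_k\}$, has them with $T=2$.

**Algorithm 3.1.** For $k=0,1,2,\dots$:

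1. Form the weights $w^{(k)}$.
2. Under (R1), if $\min_{x\in\mathcal S_k}\|Ax-d\|\ge\delta$, take a *start-up step*: set $\lambda_k=0$ and let $x_{k+1}$ attain this minimum.
3. Otherwise, choose $\lambda_k$ so that $(y_k(\lambda_k),\lambda_k)$ obeys the rule, and set $x_{k+1}=y_k(\lambda_k)$.
4. Enlarge or compress the space subject to (S1) and (S2).

In setting (E1), this includes LM-MM-GKS with (R1) or (R2) as its selection method. Let $V$ be a basis of $\mathcal S_k$ and $AV=Q_AR_A$. Then

$$
\|AVz-d\|^2=\|R_Az-Q_A^Td\|^2+\|d\|^2-\|Q_A^Td\|^2,
$$

so step 3 is a scalar equation on the projected problem and needs no further products with $A$ or $\Psi$.

### 3.2. Initialization

We first check that compression never makes the discrepancy equation unsolvable.

**Lemma 3.2.** *Step 3 always has a solution. Under (R1), the start-up steps form a finite initial segment of the iteration.*

*Proof.* The function $\varrho(\lambda)=\|Ay_k(\lambda)-d\|$ is continuous with values in $[0,\|d\|]$. Under (R2), $\lambda-\Lambda(\varrho(\lambda))$ therefore changes sign on $(0,\infty)$.

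Consider (R1). As $\lambda\to0$, $\varrho(\lambda)$ tends to $\min_{\mathcal S_k}\|Ax-d\|$, which is below $\delta$ in step 3. As $\lambda\to\infty$, we have $\Psi y_k(\lambda)\to0$, and $y_k(\lambda)$ stays bounded by (2.1). Hence $\liminf\varrho(\lambda)\ge\rho_{\max}>\delta$, and a solution exists.

After such a step, $\|s_{k+1}\|=\delta<\rho_{\max}$. Thus $\Psi x_{k+1}\ne0$, and $\pi(x_{k+1})>0$ by (2.5). The derivative of $\frac12\|tAx_{k+1}-d\|^2$ at $t=1$ is $-\pi(x_{k+1})$. So some multiple of $x_{k+1}\in\mathcal S_{k+1}$ has misfit below $\delta$, and step $k+1$ is not a start-up step.

Finally, suppose that every step is a start-up step. For $j\ge1$, we then have $r_j=\tilde r_j=A^Ts_j$, and $\|s_j\|\ge\delta$ is nonincreasing. By (S2), $A^Ts_j\in\mathcal S_j$ infinitely often. Each such step reduces $\|s_j\|^2$ by at least $\|A^Ts_j\|^2/\|A\|^2$, which is impossible by (2.6). ∎

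Put $\bar\rho=\delta$ under (R1) and $\bar\rho=\|d\|$ under (R2), and let $K=\{x:\|Ax-d\|\le\bar\rho\}$. We discard finitely many steps and renumber, so that $x_0\in K$ and $(x_{k+1},\lambda_k)$ obeys the rule for every $k\ge0$.

## 4. Convergence proof

The letters $c$ and $C$ denote positive constants that may change from line to line. In Sections 4.1–4.3 they depend only on $A,\Psi,d,q,T,x_0$, the rule, and on $\epsilon$ in (E1) or $\bar\epsilon$ in (E2). They do not otherwise depend on the search spaces or on the smoothing schedule.

### 4.1. Progress per step

The first lemma replaces the steepest descent comparison of [17] by an orthogonality argument. It holds for any choice of the parameters.

**Lemma 4.1.** *For $k\ge1$, let $\tau_k=\|r_k-\tilde r_k\|+\|\tilde r_{k+1}-r_k\|$. Then $\|r_k\|\le2\sum_{i=k}^{k+T-1}\tau_i$, and*

$$
\tau_k\le\lambda_{k-1}\|(B_k-B_{k-1})x_k\|+\|(A^TA+\lambda_kB_k)\Delta_k\|+|\lambda_k-\lambda_{k-1}|\,\|B_kx_k\|. \tag{4.1}
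$$

*Proof.* Inequality (4.1) follows by subtracting the definitions of the residuals. Take $j$ as in (S2) and $v\in\{r_j,\tilde r_j\}\cap\mathcal S_j$. By (2.4), $v\perp\tilde r_{j+1}$, so $\|\tilde r_{j+1}\|\le\|\tilde r_{j+1}-v\|\le\tau_j$. The triangle inequality along $r_k,\tilde r_{k+1},r_{k+1},\dots,\tilde r_{j+1}$ gives $\|r_k-\tilde r_{j+1}\|\le\sum_{i=k}^j\tau_i$. Adding the two bounds proves the claim. ∎

Next we need a single function that decreases although $\lambda_k$ changes. Set

$$
\mathcal F_\epsilon(x)=\eta(\|Ax-d\|)+\mathcal R_\epsilon(x),\qquad
\eta=0\ \text{ under (R1)},\qquad
\eta(\rho)=\int_0^\rho\frac{t\,dt}{\Lambda(t)}\ \text{ under (R2)}.
$$

Under (R1), minimizing $\mathcal F_\epsilon$ over $K$ is the classical constrained form of the discrepancy principle, also used in [9]. Write

$$
E_k=\mathcal F_{\epsilon_k}(x_k)\ge0,\qquad D_k=E_k-E_{k+1}.
$$

Let $\gamma_\lambda=1/\lambda$ under (R1) and $\gamma_\lambda=\gamma$ under (R2).

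**Lemma 4.2.** *Let $(y,\lambda)$ obey the rule and let $x\in K$. With $s=Ay-d$ and $s'=Ax-d$,*

$$
\eta(\|s'\|)\ge\eta(\|s\|)+\lambda^{-1}s^T(s'-s)+\tfrac12\gamma_\lambda\|s'-s\|^2. \tag{4.2}
$$

*Consequently, for $\epsilon>0$,*

$$
\begin{aligned}
\mathcal F_\epsilon(x)\ge{}&\mathcal F_\epsilon(y)+\lambda^{-1}\nabla\mathcal J_{\epsilon,\lambda}(y)^T(x-y)+\tfrac12\gamma_\lambda\|A(x-y)\|^2\\
&+\big[\mathcal R_\epsilon(x)-\mathcal R_\epsilon(y)-\nabla\mathcal R_\epsilon(y)^T(x-y)\big].
\end{aligned} \tag{4.3}
$$

*Proof.* We use the identity

$$
\tfrac12(\|s'\|^2-\|s\|^2)=s^T(s'-s)+\tfrac12\|s'-s\|^2.
$$

Under (R1) its left side is nonpositive, which gives (4.2). Under (R2), the function $\zeta(\rho)=\eta(\rho)-\gamma\rho^2/2$ has a nondecreasing derivative that vanishes at $0$. So $\zeta$ is convex and nondecreasing, and

$$
\zeta(\|s'\|)-\zeta(\|s\|)\ge(\lambda^{-1}-\gamma)\|s\|(\|s'\|-\|s\|)\ge(\lambda^{-1}-\gamma)s^T(s'-s).
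$$

Adding $\gamma$ times the identity gives (4.2). Adding $\mathcal R_\epsilon(x)$ to (4.2) gives (4.3). ∎

**Lemma 4.3.** *Let $G_k=\mathcal R_{\epsilon_k}(x_k)-\mathcal R_{\epsilon_{k+1}}(x_{k+1})-\frac12(x_k^TB_kx_k-\beta_k)$. Then $G_k\ge0$, and*

$$
D_k\ge G_k+\tfrac12\Delta_k^TB_k\Delta_k+\tfrac12\gamma_{\lambda_k}\|A\Delta_k\|^2. \tag{4.4}
$$

*Moreover, $\|x_k\|\le C$, $\lambda_k\le C$, and $\|\Delta_k\|^2\le CD_k$. Under (R1), also $\beta_k\ge c$.*

*Proof.* By (2.2) and $\epsilon_{k+1}\le\epsilon_k$, we have $G_k\ge0$. By (S1), $\Delta_k\in\mathcal S_k$, so (2.4) yields

$$
\tfrac12(x_k^TB_kx_k-\beta_k)=\tfrac12\Delta_k^TB_k\Delta_k-\Delta_k^TB_kx_{k+1}
=\tfrac12\Delta_k^TB_k\Delta_k+\lambda_k^{-1}s_{k+1}^TA\Delta_k.
$$

Inequality (4.2), with $y=x_{k+1}$ and $x=x_k$, gives

$$
\eta(\|s_k\|)-\eta(\|s_{k+1}\|)\ge-\lambda_k^{-1}s_{k+1}^TA\Delta_k+\tfrac12\gamma_{\lambda_k}\|A\Delta_k\|^2.
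$$

Adding these two relations proves (4.4).

Hence $\mathcal R_{\epsilon_k}(x_k)\le E_0\le C$, which bounds $\Psi x_k$. Since $x_k\in K$, condition (2.1) bounds $x_k$. The weights are therefore at least $c$, and $B_k\succeq c\Psi^T\Psi$.

Under (R2), $\lambda_k\le\max\Lambda$. Under (R1), the compact set $\{x\in K:\|x\|\le C\}$ misses $\mathcal N(\Psi)$, because $\delta<\rho_{\max}$. Thus $\beta_k\ge c$, and (2.5) gives $\lambda_k\le C$. In both cases $\gamma_{\lambda_k}\ge c$, so (4.4) and (2.1) give $D_k\ge c\|\Delta_k\|^2$. ∎

The next lemma is the central estimate. The decrease of $E_k$ controls both the change in the parameter and the full gradient.

**Lemma 4.4.** *For $k\ge1$,*

$$
|\lambda_k-\lambda_{k-1}|^2\le C(D_{k-1}+D_k), \tag{4.5}
$$

$$
\epsilon_{k+T}\|r_k\|^2\le C\sum_{i=k-1}^{k+T-1}D_i=C(E_{k-1}-E_{k+T}). \tag{4.6}
$$

*Proof.* We first show that, for $k\ge0$,

$$
\epsilon_k\|B_k\Delta_k\|^2+\epsilon_k\|(B_{k+1}-B_k)x_{k+1}\|^2+|x_{k+1}^T(B_{k+1}-B_k)x_{k+1}|^2\le CD_k. \tag{4.7}
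$$

In (E1), $B_k$ is a smooth function of the bounded iterate $x_k$. Each term is therefore at most $C\|\Delta_k\|^2\le CD_k$.

In (E2), the first term is bounded using $\|B_k\|\le\|\Psi\|^2/\epsilon_k$ and (4.4). For the other two, put

$$
u=\Psi x_{k+1},\qquad a_j=\phi_{\epsilon_k}((\Psi x_k)_j)\ge\epsilon_k,\qquad b_j=\phi_{\epsilon_{k+1}}(u_j)\ge|u_j|.
$$

Direct calculation gives

$$
G_k=\sum_j\frac{(a_j-b_j)^2+\epsilon_k^2-\epsilon_{k+1}^2}{2a_j},
\qquad\text{so}\qquad
\sum_j\frac{(a_j-b_j)^2}{a_j}\le2D_k.
$$

Since $|u_j(b_j^{-1}-a_j^{-1})|\le|a_j-b_j|/a_j$, the second term of (4.7) is at most $2\|\Psi\|^2D_k$. For the third, the Cauchy–Schwarz inequality gives

$$
\sum_ju_j^2|b_j^{-1}-a_j^{-1}|\le\sum_j\frac{b_j|a_j-b_j|}{a_j}
\le\sum_j\frac{(a_j-b_j)^2}{a_j}+\sum_j|a_j-b_j|
\le2D_k+\Big(2D_k\sum_ja_j\Big)^{1/2}.
$$

Both $D_k$ and $\sum_ja_j$ are at most $E_0$, so this is at most $C\sqrt{D_k}$. This proves (4.7).

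In both settings, $x_k^TB_kx_k\le q\mathcal R_{\epsilon_k}(x_k)\le C$. Hence (4.4) implies

$$
|\beta_k-x_k^TB_kx_k|=|2x_k^TB_k\Delta_k+\Delta_k^TB_k\Delta_k|\le C\sqrt{D_k}. \tag{4.8}
$$

Together with (4.7) at index $k-1$, this gives $|\beta_k-\beta_{k-1}|\le C(\sqrt{D_{k-1}}+\sqrt{D_k})$.

Under (R1), $\lambda_k=\pi(x_{k+1})/\beta_k$, where $\beta_k\ge c$ and $\pi$ is Lipschitz on bounded sets. This proves (4.5). Under (R2), (4.5) follows from $|\lambda_k-\lambda_{k-1}|\le C\|\Delta_k\|$.

Finally, $\|B_kx_k\|\le C$. In (E2) this holds because $|w_j^{(k)}(\Psi x_k)_j|\le1$. Inserting (4.5) and (4.7) into (4.1) gives $\epsilon_k\tau_k^2\le C(D_{k-1}+D_k)$. Lemma 4.1 and the monotonicity of $\epsilon_k$ now give (4.6). ∎

It remains to prevent the parameter from collapsing to zero.

**Lemma 4.5.** *For $k\ge1$, we have $\lambda_{k-1}+\|r_k\|\ge c$. Consequently,*

$$
\min\{1,\|r_k\|/\lambda_{k-1}\}\le C\|r_k\|. \tag{4.9}
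$$

*Proof.* Under (R2), $\lambda_{k-1}\ge\min\Lambda$. Under (R1), (2.6) gives $c\le\|A^Ts_k\|\le\|r_k\|+C\lambda_{k-1}$. Thus at least one of $\lambda_{k-1}$ and $\|r_k\|$ exceeds a fixed positive constant, and (4.9) holds in either case. ∎

### 4.2. Convergence of the iterates and the parameters

Call $(x,\lambda)$ a *solution pair* if it obeys the rule and $\nabla\mathcal J_{\epsilon,\lambda}(x)=0$. This notion involves no search space.

For $q<1$ we use the following form of the KL inequality; see [1, Section 4] and [3, Lemma 6]. Let $F$ be proper, lower semicontinuous, and definable in the o-minimal structure $\mathbb R_{\exp}$. Let $\partial F$ be its limiting subdifferential, and suppose that $F\equiv F_*$ on a compact set $\Omega\subset\operatorname{dom}\partial F$. Then there are $\nu>0$ and a continuous concave $\varphi:[0,\nu)\to[0,\infty)$, with $\varphi(0)=0$ and continuous derivative $\varphi'>0$ on $(0,\nu)$, such that

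$$
\varphi'(F(x)-F_*)\,\|\xi\|\ge1 \tag{4.10}
$$

whenever $\xi\in\partial F(x)$, $\operatorname{dist}(x,\Omega)<\nu$, and $0<F(x)-F_*<\nu$.

Semialgebraic functions and real powers are definable in $\mathbb R_{\exp}$. Hence $\mathcal R_\epsilon$ is definable, and so is $\eta$ for (R1) and for each explicit formula for $\Lambda$ in Section 2.3.

**Theorem 4.6.** *Consider Algorithm 3.1 in setting (E1), with rule (R1) or (R2).*

*(a) We have $\sum_k\|r_k\|^2<\infty$. The parameters remain in a compact subset of $(0,\infty)$, and every cluster point of the bounded sequence $(x_k,\lambda_{k-1})$ is a solution pair.*

*(b) If $1\le q\le2$, there is exactly one solution pair $(x_*,\lambda_*)$, and $x_*$ minimizes $\mathcal J_{\epsilon,\lambda_*}$. For all $k\ge0$,*

$$
\|x_k-x_*\|+|\lambda_k-\lambda_*|\le Ce^{-ck}.
$$

*(c) If $0<q<1$ and $\eta$ is definable in $\mathbb R_{\exp}$, then*

$$
\sum_k\big(\|x_{k+1}-x_k\|+|\lambda_{k+1}-\lambda_k|\big)<\infty,
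$$

*and $(x_k,\lambda_k)$ converges to a solution pair.*

*Proof.* (a) Summing (4.6) gives $\sum\|r_k\|^2\le CE_0$. Lemma 4.5 then gives $\liminf\lambda_k>0$, and Lemma 4.3 gives the upper bounds. The pairs $(x_k,\lambda_{k-1})$ obey the rule, and $r_k=\nabla\mathcal J_{\epsilon,\lambda_{k-1}}(x_k)\to0$. The claim about cluster points follows by continuity.

(b) A solution pair $(x_*,\lambda_*)$ exists by (a). We have

$$
\phi_\epsilon''(t)=(t^2+\epsilon^2)^{q/2-2}\big((q-1)t^2+\epsilon^2\big)>0.
$$

So $x_*$ minimizes $\mathcal J_{\epsilon,\lambda_*}$, and on any bounded set the bracket in (4.3) is at least a positive multiple of $\|\Psi(x-y)\|^2$.

Taking $(y,\lambda)=(x_*,\lambda_*)$ in (4.3) and using (2.1) shows that $x_*$ is the unique minimizer of $\mathcal F_\epsilon$ on $K$. It also determines $\lambda_*$. This is immediate under (R2), and under (R1) it follows from $\lambda_*\nabla\mathcal R_\epsilon(x_*)=-A^T(Ax_*-d)\ne0$. The same inequality gives

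$$
h_k:=E_k-\mathcal F_\epsilon(x_*)\ge c\|x_k-x_*\|^2.
$$

Now take $(y,\lambda)=(x_k,\lambda_{k-1})$ and $x=x_*$ in (4.3). This gives

$$
h_k\le\frac{\|r_k\|}{\lambda_{k-1}}\|x_k-x_*\|-c\|x_k-x_*\|^2\le C\frac{\|r_k\|^2}{\lambda_{k-1}^2}.
$$

Since also $h_k\le E_0$, inequality (4.9) yields $h_k\le C\|r_k\|^2$. By (4.6),

$$
h_{k+T}\le h_k\le C(h_{k-1}-h_{k+T}),\qquad\text{so}\qquad h_{k+T}\le\frac C{1+C}\,h_{k-1}.
$$

As $h_k$ is nonincreasing, $h_k\le Ce^{-ck}$, which bounds $\|x_k-x_*\|$. Since $D_k\le h_k$, (4.5) shows that $\lambda_k$ converges geometrically. Its limit is $\lambda_*$ by (a).

(c) We adapt the finite length argument of [1, 3] to the window in (4.6). Let $F=\mathcal F_\epsilon$ on $K$ and $F=+\infty$ elsewhere. The bracket in (4.3) is $O(\|x-y\|^2)$. Therefore $r_k/\lambda_{k-1}\in\partial F(x_k)$, and $0\in\partial F$ on the compact set $\Omega$ of cluster points of $(x_k)$. On $\Omega$, $F$ equals $F_*=\lim E_k$.

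If $E_k=F_*$ for some $k$, all later $D_i$ vanish. Otherwise, for large $k$, put $\varphi_k=\varphi(E_k-F_*)$. Concavity of $\varphi$, (4.10), part (a), and (4.6) give

$$
D_k\le\frac{\|r_k\|}{\lambda_{k-1}}(\varphi_k-\varphi_{k+1})
\le C'(\varphi_k-\varphi_{k+1})\sum_{i=k-1}^{k+T-1}\sqrt{D_i}.
$$

By the arithmetic–geometric mean inequality,

$$
\sqrt{D_k}\le\frac1{2(T+1)}\sum_{i=k-1}^{k+T-1}\sqrt{D_i}+C''(\varphi_k-\varphi_{k+1}).
$$

Sum this over $k_1\le k\le k_2$, with $k_1$ large. Each $\sqrt{D_i}$ occurs at most $T+1$ times on the right, and only $T$ of the indices $i$ lie outside $[k_1,k_2]$. Hence

$$
\sum_{k=k_1}^{k_2}\sqrt{D_k}\le T\sqrt{E_0}+2C''\varphi_{k_1}.
$$

In either case $\sum\sqrt{D_k}<\infty$. Lemma 4.3, (4.5), and part (a) finish the proof. ∎

**Remark.** For constant $\Lambda$ and $T=1$, part (a) contains the theorem of [17]. For constant $\Lambda$ and $T=2$, part (b) shows that restarted MM-GKS [6], applied to (1.1) with the majorant (2.2), converges linearly to the minimizer.

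### 4.3. Vanishing smoothing

In (E2), the constants of Section 4.1 do not deteriorate as $\epsilon_k\to0$. We can therefore reach the nonsmooth functional

$$
\mathcal J_{0,\lambda}(x)=\tfrac12\|Ax-d\|^2+\lambda\|\Psi x\|_1.
$$

Decreasing the smoothing is a familiar device in reweighted least squares with a fixed parameter; see, e.g., [19].

We use Hoffman's bound [12]: the distance from a point to a nonempty polyhedron, given by finitely many linear equations and inequalities, is at most a constant times the largest violation of these constraints.

**Theorem 4.7.** *Consider Algorithm 3.1 in setting (E2), with rule (R1) or (R2). There is exactly one $\lambda_*>0$ such that the minimizers of $\mathcal J_{0,\lambda_*}$, paired with $\lambda_*$, obey the rule. Let $X_*$ be the set of these minimizers. For all $0\le l\le k$,*

$$
\operatorname{dist}(x_k,X_*)^2+|\lambda_k-\lambda_*|^2\le C\Big(\epsilon_l+\exp\Big(-c\sum_{j=l}^k\epsilon_j\Big)\Big). \tag{4.11}
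$$

*In particular, the left side tends to zero if $\epsilon_k\to0$ and $\sum\epsilon_k=\infty$. It is $O(k^{-1}\log^2k)$ for $\epsilon_k=\log^2(k+8)/(k+8)$.*

*Proof.* *The limit problem.* Under (R1), let $x_*$ minimize $\|\Psi x\|_1$ subject to $\frac12\|Ax-d\|^2\le\frac12\delta^2$. It exists by (2.1). Slater's condition holds because $\delta>\rho_{\min}$, so there is a Lagrange multiplier. The multiplier is positive, because $\delta<\rho_{\max}$ makes the optimal value positive. Let $\lambda_*$ be its reciprocal.

Under (R2), extend $\Lambda$ by its last value beyond $\|d\|$, and let $x_*$ minimize the coercive function $\mathcal F_0$ on $\mathbb R^n$. Comparison with $0$ shows that $x_*\in K$. Put $\lambda_*=\Lambda(\|Ax_*-d\|)$.

In both cases $(x_*,\lambda_*)$ obeys the rule, and the first-order condition shows that $x_*$ minimizes $\mathcal J_{0,\lambda_*}$. For any pair with these two properties, the function

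$$
p(x)=\|\Psi x\|_1-\|\Psi x_*\|_1+\lambda_*^{-1}(Ax_*-d)^TA(x-x_*)
$$

is nonnegative and is a maximum of finitely many affine functions. Moreover,

$$
\mathcal J_{0,\lambda_*}(x)-\mathcal J_{0,\lambda_*}(x_*)=\lambda_*p(x)+\tfrac12\|A(x-x_*)\|^2.
$$

Thus $X_*=\{x:p(x)\le0,\ Ax=Ax_*\}$, and both $Ax$ and $\|\Psi x\|_1$ are constant on $X_*$. By (4.2),

$$
\mathcal F_0(x)-\mathcal F_0(x_*)\ge p(x)+c\|A(x-x_*)\|^2\qquad(x\in K). \tag{4.12}
$$

So $X_*$ is the set of minimizers of $\mathcal F_0$ on $K$, and it does not depend on the pair chosen. Under (R2), this determines $\lambda_*$. Under (R1), $\Psi x_*\ne0$, and differentiating $\mathcal J_{0,\lambda_*}(tx_*)$ at $t=1$ gives

$$
\lambda_*=\pi(x_*)/\|\Psi x_*\|_1. \tag{4.13}
$$

*Decay of the gap.* Put $h_k=E_k-\mathcal F_0(x_*)$, and note that $\mathcal F_0\le\mathcal F_\epsilon\le\mathcal F_0+N\epsilon$. Hoffman's bound gives

$$
\operatorname{dist}(x,X_*)\le C\big(p(x)+\|A(x-x_*)\|\big).
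$$

Since $p(x_k)\le C$, inequality (4.12) implies

$$
\operatorname{dist}(x_k,X_*)^2\le Ch_k. \tag{4.14}
$$

For $k\ge1$, apply (4.3) with $\epsilon=\epsilon_k$, $(y,\lambda)=(x_k,\lambda_{k-1})$, and $x$ the point of $X_*$ nearest to $x_k$. The bracket is nonnegative, so

$$
h_k\le N\epsilon_k+C\sqrt{h_k}\,\|r_k\|/\lambda_{k-1}.
$$

Young's inequality, the bound $h_k\le E_0$, and (4.9) give $h_k\le2N\epsilon_k+C\|r_k\|^2$.

Fix $l$ and put $g_k=h_k-2N\epsilon_l$. This sequence is nonincreasing. For $k>l$, (4.6) gives

$$
g_{k+T}\le g_k\le C(g_{k-1}-g_{k+T})/\epsilon_{k+T}.
$$

Since $\epsilon_{k+T}\le\bar\epsilon$, the positive parts satisfy $g_{k+T}^+\le e^{-c\epsilon_{k+T}}g_{k-1}^+$.

Given $k\ge l$, iterate this inequality from index $l$ a total of $M=\lfloor(k-l)/(T+1)\rfloor$ times. Monotonicity of the schedule gives

$$
\sum_{j=l}^k\epsilon_j\le(T+1)\Big(\bar\epsilon+\sum_{i=1}^M\epsilon_{l+i(T+1)}\Big).
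$$

Therefore

$$
h_k\le2N\epsilon_l+C\exp\Big(-c\sum_{j=l}^k\epsilon_j\Big). \tag{4.15}
$$

*The parameter.* By (4.14) and $h_{k+1}\le h_k$, we have $\|A(x_{k+1}-x_*)\|\le C\sqrt{h_k}$. Under (R2), this gives $|\lambda_k-\lambda_*|\le C\sqrt{h_k}$.

Under (R1), it gives $|\pi(x_{k+1})-\pi(x_*)|\le C\sqrt{h_k}$. The inequalities $|t|-\epsilon\le t^2/\phi_\epsilon(t)\le|t|$ show that $x_k^TB_kx_k$ is within $N\epsilon_k$ of $\|\Psi x_k\|_1$. By (4.8), $D_k\le h_k$, and (4.14),

$$
\big|\beta_k-\|\Psi x_*\|_1\big|\le C(\sqrt{h_k}+\epsilon_k).
$$

Comparing (2.5) with (4.13) and using $\beta_k\ge c$, we obtain $|\lambda_k-\lambda_*|\le C(\sqrt{h_k}+\epsilon_k)$.

Together with (4.14) and (4.15), this proves (4.11). For the last two claims, let $k\to\infty$ and then $l\to\infty$, or take $l=\lfloor k/2\rfloor$, respectively. ∎

### 4.4. Other selection methods

Heuristics such as GCV are not of the form (R1) or (R2). Suppose that an arbitrary method proposes values $\hat\lambda_k$ in a compact interval $I\subset(0,\infty)$. Replace steps 2 and 3 of Algorithm 3.1 by

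$$
\lambda_k=(1-\omega_k)\lambda_{k-1}+\omega_k\hat\lambda_k,\qquad x_{k+1}=y_k(\lambda_k), \tag{4.16}
$$

where $\lambda_{-1}\in I$, $0<\omega_k\le1$, and $\omega_k\to0$. This separation of time scales is borrowed from stochastic approximation [4].

**Theorem 4.8.** *Assume (E1) with $1\le q\le2$, (S1), (S2), and (4.16). Let $x(\lambda)$ be the minimizer of $\mathcal J_{\epsilon,\lambda}$.*

*(a) We have $x_k-x(\lambda_k)\to0$ and $\nabla\mathcal J_{\epsilon,\lambda_k}(x_k)\to0$.*

*(b) Suppose also that $\sum\omega_k=\infty$ and that $\hat\lambda_k=\Theta(x_k,\lambda_{k-1})$ for a continuous $\Theta:\mathbb R^n\times I\to I$. Then every cluster point of $(\lambda_k)$ solves $\lambda=\Theta(x(\lambda),\lambda)$. If the solutions fill no interval of positive length, then $(x_k,\lambda_k)$ converges.*

*Proof.* (a) By (2.5), $\beta_k\le C$, and hence

$$
\|\Psi x_{k+1}\|^2\le C(\|\Psi x_k\|^2+\epsilon^2)^{1-q/2}.
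$$

The exponent is below $1$, so $\Psi x_k$ is bounded. Since $\|s_{k+1}\|\le\|d\|$, so is $x_k$. The minimizers $x(\lambda)$, $\lambda\in I$, are bounded by comparison with $0$.

On a ball containing all these points, $\mathcal J_{\epsilon,\lambda}$ is strongly convex in $x$ and Lipschitz in $\lambda$, with uniform constants. Thus $x(\lambda)$ is continuous, and $h_k=\mathcal J_{\epsilon,\lambda_{k-1}}(x_k)-\min\mathcal J_{\epsilon,\lambda_{k-1}}$ satisfies

$$
c\|x_k-x(\lambda_{k-1})\|^2\le h_k\le C\|r_k\|^2.
$$

By (2.2), (2.4), and (S1), step $k$ decreases $\mathcal J_{\epsilon,\lambda_k}$ by at least $\frac12\Delta_k^T(A^TA+\lambda_kB_k)\Delta_k$. Since $\lambda_k-\lambda_{k-1}\to0$, it follows that

$$
c\|\Delta_k\|^2\le h_k-h_{k+1}+o(1).
$$

By (4.1), $\tau_k\le C(\|\Delta_{k-1}\|+\|\Delta_k\|)+o(1)$. Lemma 4.1 therefore gives

$$
h_{k+T}\le h_k+o(1)\le C(h_{k-1}-h_{k+T})+o(1).
$$

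The sequence $h_k$ is bounded and nonnegative, so $(1+C)\limsup h_k\le C\limsup h_k$ forces $h_k\to0$. Both claims follow by uniform continuity.

(b) Put $\psi(\lambda)=\Theta(x(\lambda),\lambda)-\lambda$. By (a),

$$
\lambda_k-\lambda_{k-1}=\omega_k\big(\psi(\lambda_{k-1})+o(1)\big).
$$

Suppose that $\psi(\bar\lambda)>0$ at a cluster point $\bar\lambda$. There is then a $\nu>0$ such that, for large $k$, all increments are smaller than $\nu/2$ in modulus, and $|\lambda_{k-1}-\bar\lambda|\le\nu$ implies $\lambda_k-\lambda_{k-1}\ge c\omega_k$. Since $\sum\omega_k=\infty$, the sequence leaves this neighborhood through its upper end. It cannot fall below $\bar\lambda+\nu/2$ afterwards, a contradiction.

The case $\psi(\bar\lambda)<0$ is symmetric. Finally, the cluster points form an interval, because the increments tend to zero. This proves the last claim. ∎

## 5. Examples

### 5.1. Generalized cross-validation

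In generalized additive models, it is known that reselecting a smoothing parameter inside a reweighting loop [11] need not converge [21]. The following example shows this for MM-GKS. It uses $\mathcal S_k=\mathbb R^2$, so the failure is not caused by compression.

Take $q=\epsilon=1$, $A=\operatorname{diag}(1,\sqrt{918})$, and $d=A\hat x$ with $\hat x=(459,15)^T$. Let $\Psi$ have one row $(1,0)$ and $51$ rows $(0,1)$. At the current iterate $(u,v)^T$, put

$$
g_1=\sqrt{u^2+1},\qquad g_2=18\sqrt{v^2+1},\qquad t=g_2/g_1.
$$

The solution of (2.3) has entries $\hat x_ig_i/(g_i+\lambda)$. The GCV function is

$$
\frac{\|Ay_k(\lambda)-d\|^2}{\big[\operatorname{tr}\big(I-A(A^TA+\lambda B_k)^{-1}A^T\big)\big]^2}
=\frac{d_1^2f_1^2+d_2^2f_2^2}{(f_1+f_2)^2},\qquad f_i=\frac\lambda{g_i+\lambda}.
$$

By the Cauchy–Schwarz inequality, this is at least $(d_1^{-2}+d_2^{-2})^{-1}$, with equality exactly when $d_1^2f_1=d_2^2f_2$. We have $d_2^2/d_1^2=50/51$. So for $t<50/51$, the unique global minimizer is $\lambda=50g_1-51g_2$. The next iterate and the next value of $t$ satisfy

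$$
u_+=\frac9{1-t},\qquad v_+=\frac{0.3\,t}{1-t},\qquad
t_+^2=\frac{324}{81+(1-t)^2}\,P(t),\qquad P(t)=0.09\,t^2+(1-t)^2.
$$

Let $I_1=[0.57,0.60]$ and $I_2=[0.87,0.93]$. On both intervals, the factor multiplying $P$ lies in $[3.99,4]$.

- On $I_1$, $P\in[0.1924,0.2142]$. Hence $t_+^2\in[0.767,0.857]$ and $t_+\in I_2$.
- On $I_2$, $P\in[0.0825,0.0851]$. Hence $t_+^2\in[0.329,0.341]$ and $t_+\in I_1$.

At $x_0=\hat x$ we have $t^2=73224/210682\in(0.34,0.35)$, so $t$ is interior to $I_1$. For all starting points near $\hat x$, the first component therefore alternates forever between values at most $22.5$ and values at least $69$. Moreover,

$$
\|\nabla\mathcal J_{\epsilon,\lambda_k}(x_k)\|=\|(A^TA+\lambda_kB_k)\Delta_k\|\ge\|\Delta_k\|\ge46\qquad(k\ge1).
$$

Thus the theorem of [17] does not extend to undamped GCV.

### 5.2. Summable smoothing

Let $\epsilon_k>0$ be any nonincreasing sequence with $\Sigma=\sum\epsilon_k<\infty$. We construct a problem on which the iterates stay away from $X_*$. For $q=1$, multiplying $d$, $\delta$, the initial iterate and parameter, and all $\epsilon_k$ by a common factor multiplies all iterates by that factor. We may therefore assume that $\Sigma$ is as small as we like.

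Use (R1) with

$$
A=(0,0,1),\qquad d=2,\qquad\delta=1,\qquad\Psi(u,v,z)^T=(u,\ v/2+z,\ z)^T.
$$

Then $X_*=\{(0,-2,1)^T\}$. Take $\mathcal S_k=\operatorname{span}\{x_k,r_k\}$ and $x_0=(\epsilon_0,0,1)^T$, and form $r_0$ with $\lambda_{-1}=1/2$.

The rule and $\pi(x_{k+1})>0$ force $x_k=(u_k,v_k,1)^T$. By (2.5) and the minimizing property (2.3),

$$
1/\lambda_k=\beta_k\le x_k^TB_kx_k\le E_0\le3.
$$

Hence the third component $\kappa$ of $r_k/\lambda_{k-1}$ satisfies $|\kappa|\le5$. Drop the index $k$ and put

$$
a=\phi_\epsilon(u),\qquad b=\frac1{4\phi_\epsilon(1+v/2)},\qquad g_1=\frac ua,\qquad g_2=\frac{1+v/2}{2\phi_\epsilon(1+v/2)}.
$$

The next iterate minimizes $x^TB_kx$ on the line through $x_k$ with direction $(p_1,p_2,0)^T$, where $p_1=g_1(1-\kappa a)$ and $p_2=g_2-\kappa v$. Carrying out this scalar minimization gives

$$
u_+=-\vartheta\,\frac{u^2+\epsilon^2}u,\qquad v_+-v=\frac{p_2}{p_1}(u_+-u),\qquad
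\vartheta=\frac{(1-\kappa a)g_2p_2-abp_2^2}{(1-\kappa a)^2+abp_2^2/g_1^2}.
$$

Suppose that $|u|\ge2\epsilon/5$, so that $g_1^2\ge4/29$. As $(u,v,\epsilon)\to0$, we then have $p_2\to1/2$ and $\vartheta\to1/4$ uniformly. Thus there is an absolute constant $\nu\in(0,1)$ such that $|u|,|v|,\epsilon\le\nu$ imply $1/5\le\vartheta\le1/3$ and $|p_2/p_1|\le2$. In that case,

$$
\tfrac25\epsilon_{k+1}\le|u_{k+1}|\le\tfrac13|u_k|+\epsilon_k,\qquad
|v_{k+1}-v_k|\le2(|u_k|+|u_{k+1}|).
$$

If $12\Sigma\le\nu$, induction gives $\sum_k|u_k|\le3\Sigma$ and $|v_k|\le12\Sigma\le\nu$ for all $k$. Hence $\operatorname{dist}(x_k,X_*)\ge1$, and the condition $\sum\epsilon_k=\infty$ in Theorem 4.7 cannot be weakened.

## 6. Conclusions and future work

We have shown that limited memory MM-GKS converges when its regularization parameter is reselected at every step by the discrepancy principle or a feedback rule. Keeping the current iterate in the search space preserves the solvability of the discrepancy equation and ties the change in the parameter to the decrease of one merit function. An occasional residual direction then controls the full gradient. For $q=1$, the same estimates allow the smoothing to vanish.

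For GCV no such theorem holds without a safeguard. With damping, the iterates track the exact regularized solutions, but we have not shown that the parameters converge when the proposals depend on the search space. That question remains open, as do the streaming variant of [17] and the effect of the compression strategy on the rate constants.
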